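# SALT: THE LOGARITHMIC PRICE OF UNLEARNING BY MIXTURE SUBTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forget source can be removed at decoding time by subtracting a forget-amplified language model from the factual one, as in CURE. The subtraction is exact for data distributions. It reproduces *retraining*, however, only if training turns mixtures of data into mixtures of models. We determine how nearly a learner that generalizes can do this. Consider $n$ training sequences, a class of $2^d$ models, and retain and forget sources that are bounded reweightings of a model in the class. Among learners that learn the class, the optimal error of the subtraction is $\Theta(1/\log(n/d))$, for $n$ up to exponential in $d$. The lower bound holds even with a known forget fraction, an exact auxiliary, and unlimited computation. The upper bound is attained by **SALT** (Scale-Averaged Log-ratio Training), which also learns the class at the usual rate $\sqrt{d/n}$. For completely arbitrary sources, SALT has subtraction error $O(1/\sqrt{\log(n/d)})$, whatever the vocabulary size and sequence length. Subtraction can therefore recover the retrained model even when no model is close to its source, but reaching error $\epsilon$ costs a factor exponential in $1/\epsilon$ in data.

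## 1 INTRODUCTION

The reference point for machine unlearning is the model that training would have produced without the forgotten data (Bourtoule et al., 2021). CURE (Anonymous, 2026) approaches this reference through a retain–forget mixture. Increasing the forget weight moves the data distribution along a line, and extrapolating backward along that line gives the retain distribution. To pass from distributions to trained models, its analysis charges the factual, auxiliary, and retrained models separately for their distances to the ideal laws.

These distances need not be small. Even a simple source, once filtered by a complicated rule, cannot be learned from a corpus of practical size. Yet unlearning needs only that the three errors *cancel*. They cancel for a learner that ignores its data. They also cancel, on a fixed corpus, for a learner that memorizes it. Neither learner generalizes. We ask: *can a learner generalize and still make subtraction agree with retraining on sources it cannot learn?*

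It can, but only at a logarithmic rate. A learner that respects mixtures must perform almost equally well on data governed by $m$ rules and by $2m$ rules. It succeeds on one rule and must fail on far more than $n/d$ rules, so some doubling costs at least about $1/\log(n/d)$. Conversely, averaging density-ratio fits over a geometric range of penalties spreads this loss across all doublings. We make three contributions:

- We prove an $\Omega(1/\log(n/d))$ lower bound on the error of CURE's recovery formula for every learner that attains a small constant error on an explicit class.
- We construct, for every finite class, a learner that matches this bound on bounded reweightings and keeps the standard learning rate.
- We show that the same learner makes subtraction consistent for arbitrary sources, and for every corpus and forget set of the given proportion, without any realizability assumption.

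## 2 RECOVERING THE RETRAINED MODEL

**Models and learners.** Let $\mathcal Y$ be a finite set of padded token sequences, prompts included. Fix a nonempty class $\mathcal C$ of at most $2^d$ laws on $\mathcal Y$, such as all $d$-bit checkpoints of an architecture. A learner $\mathcal A$ maps a corpus to a law on $\mathcal Y$. It may be randomized, and its output need not belong to $\mathcal C$.

### 2.1 Subtraction at the Sequence Level

Fix a forget fraction $\alpha\in(0,1)$ and an amplification $\kappa>0$. Sources $p_R,p_F$ determine

$$p_D=(1-\alpha)p_R+\alpha p_F,\qquad p_A=\frac{p_D+\kappa\alpha p_F}{1+\kappa\alpha}.$$

Eliminating $p_F$ gives

$$p_D=wp_R+(1-w)p_A,\qquad w=\frac{\kappa(1-\alpha)}{1+\kappa}. \tag{1}$$

Train $q_R,q_D,q_A$ by applying $\mathcal A$ to $n$ i.i.d. sequences from each of $p_R,p_D,p_A$. We take the corpora to be independent, although no proof uses independence between them. Define

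$$z=\frac{q_D-(1-w)q_A}{w},\qquad \mathrm{Err}(\mathcal A;p_R,p_F)=\mathbb E\|z-q_R\|_1. \tag{2}$$

The signed law $z$ is calibrated CURE before clipping and repair. Indeed, at a prefix $h$, its state satisfies $1+\kappa r=(1+\kappa\alpha)q_A(h)/q_D(h)$. Wherever the denominators are nonzero, substitution yields its recovery operator:

$$\frac{z(hv)}{z(h)}=\frac{(1+\kappa)q_D(v\mid h)-(1+\kappa r)q_A(v\mid h)}{\kappa(1-r)}.$$

**Decoding adds no error.** Following the truncation idea of Bremner et al. (2017), sample each token from $\pi(v\mid h)\propto z(hv)_+$. The normalizer is at least $z(h)$, so induction gives $\pi(h)\le z(h)_+$. Since $z$ has total mass one,

$$\|\pi-q_R\|_1=2\|(\pi-q_R)_+\|_1\le2\|(z-q_R)_+\|_1=\|z-q_R\|_1 .$$

Every upper bound below therefore also holds for this left-to-right decoder.

### 2.2 The Optimal Rate

Let $\mathcal C_L$ be the set of unnormalized sums of between $1$ and $L$ members of $\mathcal C$, with repetition allowed. A pair of sources is *$L$-covered* if $p_R,p_F\le\nu$ pointwise for some $\nu\in\mathcal C_L$. For example, both may come from one model through arbitrary filters that accept with probability at least $1/L$. The value $L=\infty$ means no restriction.

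Call $\mathcal A$ *accurate* if $\mathbb E_{S\sim p^n}\|\mathcal A(S)-p\|_1\le\rho:=\alpha w/16$ for all $p\in\mathcal C$. Set

$$\mathcal E(n,d,L)=\sup_{\mathcal Y,\ |\mathcal C|\le2^d}\ \inf_{\mathcal A\text{ accurate}}\ \sup_{(p_R,p_F)\ L\text{-covered}}\mathrm{Err}(\mathcal A;p_R,p_F).$$

Throughout, $\ell=\log(n/d)$. The positive constants $c,C$ depend at most on $\alpha,\kappa$ and may change between lines.

**Theorem 2.1 (Logarithmic price of subtraction).** *For integers $d\ge C$ and $Cd\le n\le2^{d/3}$, and for $2\le L\le\infty$,*

$$\frac c\ell\ \le\ \mathcal E(n,d,L)\ \le\ C\,\frac{\min\{\log L,\sqrt\ell\}}{\ell}. \tag{3}$$

*In particular, $\mathcal E(n,d,L)=\Theta(1/\log(n/d))$ for every fixed finite $L\ge2$.*

The theorem follows from Theorems 3.1 and 4.1. If all three laws in Eq. (1) belonged to $\mathcal C$, estimating them separately would give error $O(\sqrt{d/n})$. Allowing a factor of two in reweighting thus changes a polynomial rate into a logarithmic one.

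## 3 A BARRIER FOR EVERY ACCURATE LEARNER

Let a sequence consist of a prompt $h\in\{0,1\}^T$ and an answer $b\in\{\pm1\}$. With $\theta=\alpha/2$, define

$$P_f(h,b)=2^{-T-1}\bigl(1+\theta b f(h)\bigr).$$

If $|f|\le1/\theta$, then $P_f$ is a law and $P_f\le2P_0$. A *signed parity* is a function $\chi=(-1)^a$ with $a:\mathbb F_2^T\to\mathbb F_2$ affine. Let $\mathcal C$ consist of $P_0$ and all $P_\chi$, so that $|\mathcal C|\le2^{T+2}$.

**Theorem 3.1 (Generalization forces subtraction error).** *Let $n\ge T$ and $j_*=\lceil\log_2(8n/(\rho T))\rceil$. Suppose $j_*\le T/2$ and $2^{-T/4}\le\rho/2$. Then every accurate learner for this class satisfies*

$$\sup_{(p_R,p_F)\ 2\text{-covered}}\mathrm{Err}(\mathcal A;p_R,p_F)\ \ge\ \frac{\alpha}{16j_*}.$$

*Proof sketch.* Split the prompts into $2^j$ cells, each with its own random parity. Subtraction error $\epsilon$ allows the learner's correlation with the answer rule to change by at most $4\epsilon$ when $j$ increases by one. That correlation is large at $j=0$ and small at $j=j_*$. Appendix B.1 gives the proof.

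**A better auxiliary does not help.** The proof uses only that $q_A$ is a law whose distribution is determined by $p_A$. It therefore covers a separate auxiliary learner with unlimited data, including $q_A=p_A$.

## 4 SALT: ALMOST AFFINE TRAINING BY SCALE AVERAGING

SALT takes the empirical law $x$ of a possibly weighted corpus. Write $\langle t,x\rangle=\sum_yt(y)x(y)$, and let $|\nu|$ be the total mass of a nonnegative measure. Fix the tuning parameters

$$J=\Bigl\lfloor\tfrac1{32}\log_2(n/d)\Bigr\rfloor,\qquad K=\lceil\sqrt J\rceil,\qquad \lambda_j=16^{-J-j},\qquad \delta=\lambda_J .$$

They stay fixed during retraining. If $J=0$, SALT returns a fixed law, so assume $J\ge1$.

**A norm on tests.** Let $\mathcal S$ consist of the constant $1$, the indicators of $\{p>p'\}$ for $p,p'\in\mathcal C$, and the ratios $\nu/(\nu+\nu')$ for $\nu,\nu'\in\mathcal C_{2^J}$, with $0/0=0$. Let $\mathcal B$ be the smallest closed, convex, symmetric set containing $\mathcal S$ and closed under $t\mapsto t_+/4$. A *test* is an element of its span. Define

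$$N(t)=\inf\{a>0:t\in a\mathcal B\},\qquad \|x\|_*=\sup_{t\in\mathcal B}\langle t,x\rangle .$$

**Averaging over penalties.** For a sum $\nu$ of class members, fit a log density ratio at each penalty:

$$t_j\in\arg\min_{\text{tests }t\ge0}\ \Bigl\{\langle t,x\rangle+\langle e^{-t},\nu\rangle+\lambda_jN(t)\Bigr\},\qquad G_j=e^{-t_j}\nu. \tag{4}$$

Set $\bar G(x,\nu)=J^{-1}\sum_{j=1}^JG_j$. Unpenalized fitting over all nonnegative functions would give $\min(x,\nu)$. Thus $\bar G$ is a smoothed version of the part of the corpus that $\nu$ can explain.

**Averaging over references.** For each integer $k\ge0$, choose $\nu_k(x)$ attaining

$$\sigma_k(x)=\max_{\nu\in\mathcal C_{2^k}}\Bigl\{|\bar G(x,\nu)|-\frac{\log|\nu|}{J}\Bigr\}. \tag{5}$$

Every $p\in\mathcal C$ with $\|x-p\|_*\le\delta$ is a maximizer (Appendix B.3). If such candidates exist, use for every $k$ the same candidate minimizing $\max_{p',p''\in\mathcal C}|(x-p)(\{p'>p''\})|$. Break all other ties by a fixed rule. With a fixed $p_0\in\mathcal C$, output

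$$\mathcal A(x)=\frac{\Phi(x)}{\max\{1,|\Phi(x)|\}}+(1-|\Phi(x)|)_+\,p_0,\qquad \Phi(x)=\frac1K\sum_{k=K+1}^{2K}\bar G(x,\nu_k(x)). \tag{6}$$

The learner does not know $\alpha$, $\kappa$, $L$, or the forget set.

**Theorem 4.1 (Learning and recovery with SALT).** *Let $d\ge1$ and $n\ge2d$.*

(i) Learning. *For every $p\in\mathcal C$, $\mathbb E_{S\sim p^n}\|\mathcal A(S)-p\|_1\le C\sqrt{d/n}$.*

(ii) Removing a source. *All sources satisfy $\mathrm{Err}\le C/\sqrt\ell$. All $L$-covered sources satisfy $\mathrm{Err}\le C\log(2L)/\ell$.*

(iii) Removing a subset. *Take any corpus of size $n$ and any forget subset of size $\alpha n$. Train $q_R,q_D,q_A$ by giving that subset weights $0,1,1+\kappa$. Then $\|z-q_R\|_1\le C/\sqrt\ell$. If the corpus is i.i.d. from a law $p\le\nu\in\mathcal C_L$, then with probability at least $1-e^{-c\sqrt n}$ the bound $C\log(2L)/\ell$ holds for all such subsets simultaneously.*

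The main step is a comparison between averaged fits.

**Lemma 4.2 (Comparison of averaged fits).** *Let $I,I'$ be disjoint index sets of size one or two, with positive weights $a_i$ summing to one on each. Let $x_i$ be laws and $\nu_i$ sums of class members, with $m=\sum_{I\cup I'}|\nu_i|\le2^J$. Suppose*

$$\Bigl\|\sum_Ia_ix_i-\sum_{I'}a_ix_i\Bigr\|_*\le2\delta,\qquad 3\sum_Ia_i\nu_i\le a_{i'}\nu_{i'}\quad\text{for each }i'\in I'.$$

*Then*

$$\Bigl\|\Bigl(\sum_Ia_i\bar G(x_i,\nu_i)-\sum_{I'}a_i\bar G(x_i,\nu_i)\Bigr)_+\Bigr\|_1\le\frac{C\log m}{J}.$$

*Proof sketch.* The discrepancy at penalty $\lambda_j$ has little positive correlation with any $[0,1]$-valued test built from the fits so far. An online gradient rule builds such tests and competes with the final sign of the summed discrepancy. Its regret is controlled by the running maximum of the fits, whose mass is $O(\log m)$. Appendix B.4 proves the lemma, and Appendices B.5 and B.6 deduce the theorem.

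## 5 DISCUSSION AND CONCLUSION

Agreement between subtraction and retraining does not require accurate models of the sources. A learner can enforce it while keeping the standard learning rate. Within the range of Theorem 2.1, error $\epsilon$ on bounded reweightings takes $d\,e^{\Theta(1/\epsilon)}$ sequences.

Three limitations remain. First, for unrestricted sources we leave a gap between $1/\ell$ and $1/\sqrt\ell$. Second, SALT is a statistical construction, and we give no efficient implementation. Third, the lower bound concerns the recovery formula before clipping and repair, so for a repaired decoder it bounds the final error plus the distortion from those steps. It also does not cover auxiliaries that see the factual model and the forget set separately, since these could be designed to imitate retraining.

## REFERENCES

B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme. A trajectorial interpretation of Doob's martingale inequalities. *Annals of Applied Probability*, 2013.

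Anonymous. CURE: Counterfactual unlearning of large language models via density ratio estimation. Submission to ICLR 2027, 2026.

H. Ashtiani, S. Ben-David, and A. Mehrabian. Sample-efficient learning of mixtures. *AAAI*, 2018.

P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.

A. Billot, I. Gilboa, D. Samet, and D. Schmeidler. Probabilities as similarity-weighted frequencies. *Econometrica*, 2005.

J. L. Block, M. Mohri, A. Mokhtari, and S. Shakkottai. Temper-then-tilt: Principled unlearning for generative models through tempering and classifier guidance. arXiv:2602.10217, 2026.

L. Bourtoule et al. Machine unlearning. *IEEE Symposium on Security and Privacy*, 2021.

M. Bremner, A. Montanaro, and D. Shepherd. Achieving quantum supremacy with sparse and noisy commuting quantum computations. *Quantum*, 2017.

D. Donoho, I. Johnstone, G. Kerkyacharian, and D. Picard. Density estimation by wavelet thresholding. *Annals of Statistics*, 1996.

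C. Dwork and P. Tankala. Supersimulators. arXiv:2509.17994, 2025.

R. Eldan and M. Russinovich. Who's Harry Potter? Approximate unlearning in LLMs. arXiv:2310.02238, 2023.

W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bulletin of the London Mathematical Society*, 2010.

B. Jawerth, R. Rochberg, and G. Weiss. Commutator and other second order estimates in real interpolation theory. *Arkiv för Matematik*, 1986.

N. Kalton and N. Peck. Twisted sums of sequence spaces and the three space problem. *Transactions of the AMS*, 1979.

H. Merchant and B. Levy. Divergence decoding: Inference-time unlearning via auxiliary models. arXiv:2605.31293, 2026.

X. Nguyen, M. Wainwright, and M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 2010.

L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

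Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A RELATION TO EXISTING UNLEARNING AND ESTIMATION RESULTS

**Decoding-time unlearning.** Auxiliary-model corrections appear in Eldan & Russinovich (2023) and Merchant & Levy (2026). The closest guarantees are those of Block et al. (2026), who take the base model to equal the population mixture, and of CURE, whose bound adds the separate realization errors. Theorem 4.1 applies when those errors remain large, at the cost of prescribing the learner. Theorem 3.1 limits every accurate learner.

**Mixture-preserving estimators.** Billot et al. (2005) show that exact consistency under concatenation of databases leads, under nondegeneracy, to similarity-weighted frequencies. Exactly linear density estimators can be statistically suboptimal (Donoho et al., 1996). Mixtures of boundedly many class members can be learned outright (Ashtiani et al., 2018), but covered sources need not be such mixtures. We know of no earlier rate for approximate mixture preservation by a learner that generalizes.

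**Almost linear maps and regularity.** Logarithmic departures from linearity go back to Kalton & Peck (1979). Summing near-optimal decompositions over scales to obtain an almost linear map comes from interpolation theory (Jawerth et al., 1986). These ideas motivate both of our bounds. Our setting additionally requires positive outputs, total-variation control, an unknown reference measure, and stability under sampling. Regularity lemmas model one input against a family of tests (Trevisan et al., 2009; Gowers, 2010), including tests more complex than the model (Dwork & Tankala, 2025). SALT makes the models of different inputs respect their affine relations.

**Borrowed tools.** Equation (4) is variational density-ratio estimation in the manner of Nguyen et al. (2010), and the tie-breaking rule is due to Yatracos (1985). The layerwise complexity bound follows Bartlett & Mendelson (2002). Lemma 4.2 adapts the pathwise proof of Doob's inequality (Acciaio et al., 2013) and the online gradient regret calculation (Zinkevich, 2003).

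## B PROOFS

### B.1 Proof of Theorem 3.1

Let $\epsilon$ be the supremum in the theorem. For a signed measure $q$, put $(Mq)(h)=q(h,1)-q(h,-1)$, so that $\|Mq\|_1\le\|q\|_1$. Let $U(f)=\mathbb E\,Mq_R$ when $p_R=P_f$.

**A four-point relation.** For $|f|,|g|\le1$, choose

$$p_R=P_f,\qquad p_F=P_{(wg-(1-\alpha)f)/\alpha}. \tag{7}$$

The second subscript is bounded by $2/\alpha=1/\theta$, so these are 2-covered laws. They give $p_D=P_{wg}$ and $p_A=P_{w(g-f)/(1-w)}$. Hence $\mathbb E\,Mz=V_1(g)+V_2(f-g)$ for some maps $V_1,V_2$. By Jensen's inequality,

$$\|U(f)-V_1(g)-V_2(f-g)\|_1\le\epsilon .$$

Suppose $f_1+f_2=f_3+f_4$, with all $|f_i|\le1$. Apply this bound to $(f,g)=(f_1,f_1),(f_2,f_3),(f_3,f_3),(f_4,f_1)$ with signs $+,+,-,-$. The $V_1$ and $V_2$ terms cancel, leaving

$$\|U(f_1)+U(f_2)-U(f_3)-U(f_4)\|_1\le4\epsilon. \tag{8}$$

**Doubling the number of rules.** Partition the prompts into $2^j$ cells by their first $j$ bits. Let $\mathcal D_j$ be the law of a function that agrees on each cell with an independent uniform signed parity. Put

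$$c_j=\mathbb E_{f\sim\mathcal D_j}\langle f,U(f)\rangle .$$

Since $\langle\chi,MP_\chi\rangle=\theta$, accuracy gives $c_0\ge\theta-\rho\ge7\alpha/16$.

Draw $u,v\sim\mathcal D_j$ independently and set $\xi(h)=(-1)^{h_{j+1}}$. Let $(f,f')=(u,v)$ where $\xi=1$, and $(f,f')=(v,u)$ elsewhere. Both $f$ and $f'$ have law $\mathcal D_{j+1}$. Moreover,

$$f+f'=u+v,\qquad f-f'=\xi u-\xi v .$$

We have the identity

$$\langle f,U(f)\rangle+\langle f',U(f')\rangle=\tfrac12\langle f+f',U(f)+U(f')\rangle+\tfrac12\langle f-f',U(f)-U(f')\rangle .$$

By Eq. (8) and $|f\pm f'|\le2$, the right side is within $8\epsilon$ of

$$\tfrac12\langle u+v,U(u)+U(v)\rangle+\tfrac12\langle\xi u-\xi v,U(\xi u)-U(\xi v)\rangle .$$

The cross terms have mean zero because $u,v$ are independent and centered. Multiplication by $\xi$ preserves $\mathcal D_j$. The last display therefore has mean $2c_j$, and

$$|c_{j+1}-c_j|\le4\epsilon. \tag{9}$$

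**Too many rules cannot be learned.** Take $f\sim\mathcal D_{j_*}$ and $g=0$ in Eq. (7), so that $p_D=P_0$. Let $H$ be the union, over cells, of the $\mathbb F_2$-affine hull of the retain training prompts in that cell.

At most $4n/T$ cells contain more than $T/4$ training prompts. In every other cell, the hull has at most $2^{T/4}$ points, while the cell has at least $2^{T/2}$. Therefore

$$2^{-T}|H|\le2^{-T/4}+\frac{4n}{T2^{j_*}}\le\rho .$$

Condition on the retain training prompts, the values of $f$ on them, their answers, and the randomness used to train $q_R$. This fixes $q_R$ and $H$. For $h\notin H$, the value $f(h)$ remains a uniform sign. Writing $q(H)$ for the mass of sequences with prompt in $H$, we obtain $c_{j_*}\le\mathbb E\,q_R(H)$.

Since $q_A\ge0$, we have $z\le q_D/w$. Consequently,

$$q_R(H)\le\|z-q_R\|_1+\frac{\rho+\|q_D-P_0\|_1}{w}.$$

Accuracy at $P_0$ gives $c_{j_*}\le\epsilon+2\rho/w=\epsilon+\alpha/8$. Summing Eq. (9) yields $(4j_*+1)\epsilon\ge5\alpha/16$, which proves the theorem. □

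### B.2 Calculus and Concentration for the Test Norm

By construction, $\|t\|_\infty\le N(t)$, $N(1)=1$, and $N(t_+)\le4N(t)$. Thus the minimum and maximum of tests $s,t$ have norm at most $5(N(s)+N(t))$. The projection $\mathrm{clip}(t)=t_+-(t-1)_+$ onto $[0,1]$ has norm at most $8N(t)+4$.

For a test $t\ge0$ and $\phi\in C^2[0,\infty)$,

$$\phi(t)=\phi(0)+\phi'(0)t+\int_0^{\|t\|_\infty}\phi''(a)(t-a)_+\,da .$$

In this integral $N((t-a)_+)\le8N(t)$. It follows that $\phi(t)$ is a test, and that

$$N(e^{-t})\le1+9N(t),\qquad N(\log(1+mt))\le9mN(t). \tag{10}$$

Next, let $\mathfrak R$ denote empirical Rademacher complexity, defined without absolute values. The set $\mathcal B$ is the closure of the increasing union of

$$\mathcal B_0=\mathrm{conv}(\pm\mathcal S),\qquad \mathcal B_{i+1}=\mathrm{conv}\bigl(\mathcal B_0\cup\{\pm t_+/4:t\in\mathcal B_i\}\bigr).$$

The quantity $\mathfrak R$ is unchanged by convex hulls, subadditive on unions of sets containing zero, and not increased by composition with a 1-Lipschitz function. Hence $\mathfrak R(\mathcal B_{i+1})\le\mathfrak R(\mathcal B_0)+\frac12\mathfrak R(\mathcal B_i)$. The finite-class bound then gives

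$$\mathfrak R(\mathcal B)\le2\sqrt{2\log(2|\mathcal S|)/n}.$$

We have $\log|\mathcal S|=O(2^Jd)$ and $\delta=2^{-8J}\ge(d/n)^{1/4}$. For the empirical law $\hat p$ of $n$ draws from any $p$, symmetrization yields $\mathbb E\|\hat p-p\|_*\le C2^{J/2}\delta^2$. For fixed $\Gamma\ge1$ and sufficiently large $J$, this is at most $\delta/(2\Gamma)$. Changing one draw changes $\|\hat p-p\|_*$ by at most $2/n$, so the bounded-differences inequality gives

$$\Pr\bigl(\|\hat p-p\|_*>\delta/\Gamma\bigr)\le e^{-n\delta^2/(8\Gamma^2)}\le e^{-\sqrt n/(8\Gamma^2)}. \tag{11}$$

### B.3 Properties of the Fits

The objective in Eq. (4) is continuous and coercive on a closed finite-dimensional cone, so a minimizer exists. Perturb $t_j$ by small positive multiples of $s$ or $-s$ and use the triangle inequality for $N$. For tests $s$, this gives

$$\langle s,G_j-x\rangle\le\lambda_jN(s)\quad\text{if }s\ge0, \tag{12}$$

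$$\langle s,G_j-x\rangle\ge-\lambda_jN(s)\quad\text{if }0\le s\le t_j. \tag{13}$$

Taking $s=1$ in Eq. (12) shows that $|\bar G|\le1+\lambda_1$.

Let $\Lambda_j\ge0$ be the optimal value in Eq. (4), defined also for $j=J+1$. The constant test $\log|\nu|$ gives $\Lambda_1\le1+2\log|\nu|$. Using $t_j$ at the next penalty gives $\Lambda_{j+1}\le\Lambda_j-\frac{15}{16}\lambda_jN(t_j)$. Summing,

$$\sum_{j=1}^J\lambda_jN(t_j)\le2+3\log|\nu|. \tag{14}$$

The score in Eq. (5) is at most one. For $|\nu|=1$ this follows from $\bar G\le\nu$, and otherwise from $\lambda_1<(\log2)/J$. Thus $\sigma_k(x)\in[0,1]$, and it is nondecreasing in $k$.

Finally, suppose $\nu=p\in\mathcal C$ and $\|x-p\|_*\le\delta$. The objective at $t$ minus the objective at zero equals

$$\langle t,x-p\rangle+\lambda_jN(t)+\langle e^{-t}-1+t,p\rangle\ \ge\ \langle e^{-t}-1+t,p\rangle .$$

Every minimizer therefore vanishes on the support of $p$. Hence $\bar G(x,p)=p$, and $p$ attains the maximal score one.

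### B.4 Proof of Lemma 4.2

Write $t_{ij},G_{ij}$ for the fits to $(x_i,\nu_i)$, and set

$$e_j=\sum_Ia_iG_{ij}-\sum_{I'}a_iG_{ij}.$$

We must show that $\|(\sum_je_j)_+\|_1\le C\log m$. Note that $m\ge2$.

Call a sequence of tests $(s_j)_{j=1}^J$ *cheap* if $\sum_j\lambda_jN(s_j)\le C\log m$. Each $(t_{ij})_j$ is cheap by Eq. (14). By Appendix B.2, cheapness survives a bounded number of sums, differences, minima, maxima, and applications of $t\mapsto e^{-t}$ to nonnegative tests. Since $8\lambda_j=\lambda_{j-1}/2$, we also have

$$s_0=0,\quad N(s_j)\le8N(s_{j-1})+C(1+N(v_j)),\quad (v_j)\text{ cheap}\ \Longrightarrow\ (s_j)\text{ cheap}. \tag{15}$$

**Step 1: cheap tests see little positive discrepancy.** Let $(s_j)$ be cheap, with $0\le s_j\le1$. Put $s_j'=\min\{s_j,\min_{i\in I'}t_{ij}\}$. Wherever $s_j'<s_j$, some $i'\in I'$ has $t_{i'j}<1$. At such a point,

$$a_{i'}G_{i'j}\ge\tfrac13a_{i'}\nu_{i'}\ge\sum_Ia_i\nu_i\ge\sum_Ia_iG_{ij},$$

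so $e_j\le0$. Thus $\langle s_j,e_j\rangle\le\langle s_j',e_j\rangle$. Applying Eq. (12) on $I$ and Eq. (13) on $I'$ bounds the latter by $(2\lambda_j+2\delta)N(s_j')\le4\lambda_jN(s_j')$. Since $(s_j')$ is cheap,

$$\sum_j\langle s_j,e_j\rangle\le C\log m. \tag{16}$$

**Step 2: the fits have a small envelope.** Let $\omega=\sum_i\nu_i$, $\mu=\omega/m$, and $\psi_i=\log(1+m\nu_i/\omega)$, where $i$ ranges over $I\cup I'$. Then $|\mu|=1$ and $\nu_i=(e^{\psi_i}-1)\mu$. Since $\nu_i/\omega\in\mathcal S$, Eq. (10) gives $N(\psi_i)\le9m$. Because $m\sum_j\lambda_j\le1$, the constant sequence $\psi_i$ is cheap.

Define

$$v_j=\max_i(\psi_i-t_{ij}),\qquad u_0=0,\qquad u_j=\max(u_{j-1},v_j),\qquad W_j=e^{u_j}\mu .$$

The identity $u_j=v_j+(u_{j-1}-v_j)_+$ and Eq. (15) show that $(u_j)$ is cheap. Also, $0\le u_j\le\log(1+m)$.

Wherever $u_j>u_{j-1}$, some $i$ satisfies $W_j=(\mu+\nu_i)e^{-t_{ij}}\le\mu+G_{ij}$. Using $1-e^{-a}\le a$, we obtain pointwise

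$$W_j-W_{j-1}\le(u_j-u_{j-1})\Bigl(\mu+\sum_iG_{ij}\Bigr).$$

Sum over $\mathcal Y$ and $j$, and apply Eq. (12) to each nonnegative test $u_j-u_{j-1}$. The main terms telescope:

$$|W_J|\le1+\Bigl\langle u_J,\mu+\sum_ix_i\Bigr\rangle+4\sum_j\lambda_jN(u_j-u_{j-1})\le C\log m. \tag{17}$$

**Step 3: cheap tests track the final sign.** With sign $+$ on $I$ and $-$ on $I'$, let

$$f_j=\sum_i\pm a_i\bigl(e^{\psi_i-t_{ij}-u_j}-e^{-t_{ij}-u_j}\bigr).$$

Then $e_j=W_jf_j$. All exponents are nonpositive, so $(f_j)$ is cheap. Define $s_0=0$ and $s_j=\mathrm{clip}(s_{j-1}+f_j)$. By Eq. (15), $(s_j)$ is cheap.

Fix a point of $\mathcal Y$ and $\tau\in[0,1]$. Projection onto $[0,1]$ satisfies $(s_{j-1}+f_j-s_j)(\tau-s_j)\le0$. Hence

$$f_j(\tau-s_j)\le(s_j-s_{j-1})(\tau-s_j)\le\tfrac12\bigl[(\tau-s_{j-1})^2-(\tau-s_j)^2\bigr].$$

Multiply by $W_j$ and sum by parts. Since $W_j$ is nondecreasing and the squares lie in $[0,1]$, the result is $\sum_j(\tau-s_j)e_j\le W_J/2$. Maximizing over $\tau$ gives

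$$\Bigl(\sum_je_j\Bigr)_+\le\sum_js_je_j+\tfrac12W_J .$$

Sum over $\mathcal Y$ and apply Eqs. (16) and (17). □

### B.5 SALT Is Almost Affine

**Proposition B.1 (Approximate mixture preservation).** *Let $a_1=w$ and $a_2=1-w$. Suppose the laws $x_0,x_1,x_2$ satisfy $\|x_0-a_1x_1-a_2x_2\|_*\le2\delta$. Then*

$$\|\mathcal A(x_0)-a_1\mathcal A(x_1)-a_2\mathcal A(x_2)\|_1\le C/\sqrt J .$$

*The left side is also at most $C\log(2L)/J$ if some $\nu\in\mathcal C_L$ satisfies*

$$\langle s,x_i-\nu\rangle\le\delta N(s)\quad\text{for all tests }s\ge0\text{ and }i=0,1,2. \tag{18}$$

*Proof.* Put $b=\lceil\log_2(3/\min(a_1,a_2))\rceil$. Both claims are trivial for bounded $J$, so assume $K\ge b$ and $11\cdot2^{2K}\le2^J$. Every application of Lemma 4.2 below then has $m\le2^J$. Equation (6) is within $2\lambda_1$ of $\Phi+(1-|\Phi|)p_0$, which is affine in $\Phi$. It therefore suffices to prove the bounds for $\Phi$.

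Fix $k\in\{K+1,\dots,2K\}$ and write

$$Q_i=\bar G(x_i,\nu_k(x_i)),\quad Q=a_1Q_1+a_2Q_2,\quad \nu^*=3\sum_{i=0}^2\nu_k(x_i),\quad Q^*=\bar G(x_0,\nu^*).$$

Lemma 4.2 bounds both $\|(Q_0-Q^*)_+\|_1$ and $\|(Q-Q^*)_+\|_1$ by $C\log|\nu^*|/J$. Every nonnegative $P$ satisfies $\|P-Q^*\|_1=|Q^*|-|P|+2\|(P-Q^*)_+\|_1$. Therefore

$$\|Q_0-Q\|_1\le2|Q^*|-|Q_0|-|Q|+\frac{C\log|\nu^*|}{J}. \tag{19}$$

**Arbitrary inputs.** Since $|\nu^*|\le2^{k+4}$, Eq. (5) gives $|Q^*|\le\sigma_{k+4}(x_0)+CK/J$. It also gives $|Q_i|\ge\sigma_k(x_i)$.

Let $\nu'=\nu_{k-b}(x_0)$. Apply Lemma 4.2 with $(x_0,\nu')$ on $I$, and with $(x_1,2^b\nu')$ and $(x_2,2^b\nu')$ on $I'$. Taking total masses and using $2^b\nu'\in\mathcal C_{2^k}$,

$$\sigma_{k-b}(x_0)\le|\bar G(x_0,\nu')|\le\sum_{i=1}^2a_i|\bar G(x_i,2^b\nu')|+\frac{CK}J\le\sum_{i=1}^2a_i\sigma_k(x_i)+\frac{CK}J .$$

Thus both $|Q_0|$ and $|Q|$ are at least $\sigma_{k-b}(x_0)-CK/J$. Equation (19) becomes

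$$\|Q_0-Q\|_1\le2\bigl(\sigma_{k+4}(x_0)-\sigma_{k-b}(x_0)\bigr)+CK/J .$$

The scores are monotone and lie in $[0,1]$. Averaging over $k$ gives $2(b+4)/K+CK/J\le C/\sqrt J$.

**Covered inputs.** If $3L>2^K$, the bound just proved suffices. Otherwise, fit $x_i$ with reference $3\nu$ and put $s=\min(t_j,1)$. Where $s<1$, we have $G_j\ge\nu$. By Eqs. (13) and (18),

$$|G_j|\ge\langle s,G_j\rangle+\langle1-s,\nu\rangle\ge1-\lambda_jN(s)-\delta N(1-s)\ge1-C\lambda_j(1+N(t_j)).$$

Equation (14) now shows that $\sigma_k(x_i)\ge1-C\log(2L)/J$ for all $k>K$. Since every averaged fit has mass at most $1+\lambda_1$, Eq. (5) implies

$$|Q_i|\ge1-\frac{C\log(2L)}J,\qquad \log|\nu_k(x_i)|\le C\log(2L).$$

Substitute these bounds and $|Q^*|\le1+\lambda_1$ into Eq. (19), and average over $k$. □

### B.6 Proofs of Theorems 4.1 and 2.1

We always have $\|z-q_R\|_1\le2/w$. After enlarging $C$, all claims of Theorem 4.1 are therefore trivial for bounded $J$. Assume that $J$ is large, so that $J\ge c\ell$ and Eq. (11) applies.

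**Part (i).** Suppose $\|\hat p-p\|_*\le\delta$. Then $p$ is a candidate in the tie-breaking rule, and by Appendix B.3, SALT returns the selected candidate $\tilde p$. Let $Y$ be the largest value of $|(\hat p-p)(\{p'>p''\})|$ over $p',p''\in\mathcal C$. The selection rule gives

$$\|p-\tilde p\|_1=2(p-\tilde p)(\{p>\tilde p\})\le4Y .$$

There are at most $2^{2d}$ such sets, so Hoeffding's inequality gives $\mathbb EY\le C\sqrt{d/n}$. By Eq. (11), the complementary event contributes at most $2e^{-\sqrt n/8}\le C\sqrt{d/n}$.

**Part (ii).** Except with probability $3e^{-\sqrt n/8}$, all three empirical laws are within $\delta$ of their populations in $\|\cdot\|_*$. By Eq. (1), Proposition B.1 then applies to $(\hat p_D,\hat p_R,\hat p_A)$. For covered sources we have $p_D,p_R,p_A\le\nu$, so Eq. (18) holds as well. Finally,

$$z-q_R=\frac{q_D-wq_R-(1-w)q_A}{w},$$

and the exceptional event contributes at most $C/\ell$.

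**Part (iii).** The three weighted empirical laws satisfy Eq. (1) exactly, which gives the first bound. Let $\Gamma=\lceil\max\{1/(1-\alpha),1+\kappa\}\rceil$. For every forget subset, each of the three laws $x_i$ is at most $\Gamma\hat p$. On the single event $\|\hat p-p\|_*\le\delta/\Gamma$, every test $s\ge0$ satisfies

$$\langle s,x_i-\Gamma\nu\rangle\le\Gamma\langle s,\hat p-p\rangle\le\delta N(s).$$

This is Eq. (18) with $\Gamma\nu\in\mathcal C_{\Gamma L}$. Equation (11) bounds the failure probability. □

**Theorem 2.1.** Part (i) makes SALT accurate once $n\ge Cd$, and part (ii) gives the upper bound. For the lower bound, take $T=d-2$ in Theorem 3.1. Its hypotheses hold when $d\ge C$ and $Cd\le n\le2^{d/3}$, and in that range $j_*\le C\ell$. □
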